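# Separation of complex-valued mean independent sources based on a scatter matrix and a line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scatter matrix and a spatial scatter matrix separate independent sources if the eigenvalues of the second matrix, computed from whitened data, are distinct. We replace the second matrix by a real-analytic potential whose gradient preserves the hyperplanes orthogonal to the sources. Iterating the gradient gives a Gram matrix at each point of a random line. We prove that the rank drops of this matrix reveal every source outside a *spherical block*, a set of coordinates in which the potential is rotation invariant. Quadratic potentials give back the two-matrix theorem. Other potentials separate every identifiable real or complex mixture of mean independent sources with an exponential moment, with no symmetry or genericity condition. For sign-symmetric or independent sources no moments are needed. For real polynomial potentials of fixed degree, with rational coefficients and no spherical block, a list containing all source directions is computable in randomized polynomial time. The results concern distributions; sampling error is not studied.

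## 1. Introduction

In blind source separation one observes $z=As$, where the invertible $d\times d$ matrix $A$ and the law of the sources $s=(s_1,\dots,s_d)^\top$ are unknown. Independent component analysis (ICA) assumes that the $s_k$ are independent. Ollila, Oja and Koivunen (2008) solved the complex-valued problem with two generalized covariance matrices, extending FOBI (Cardoso, 1989) and the real-valued method of Oja et al. (2006). Their DOGMA algorithm whitens the data with a scatter matrix $C_1$ and diagonalizes a spatial scatter matrix $C_2$ of the result. If both matrices exist and are diagonal at independent sources, it recovers each source whose eigenvalue is simple.

The eigenvalue condition, their Assumption A9, excludes identically distributed sources. Using further scatter matrices (Nordhausen et al., 2012) does not help, since all of them may be multiples of the identity. For independent sources there are other remedies: JADE (Cardoso and Souloumiac, 1993), Hessians of the log characteristic function (Yeredor, 2000; Goyal et al., 2014), and Gaussian damping of heavy tails (Anderson et al., 2015).

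Less is known for dependent sources. Kawanabe and Müller (2005) studied estimating functions under variance dependence. The closest results are those of Mesters and Zwiernik (2024) and Ribot et al. (2025), both for real data. The former identify $A$ from a diagonal moment or cumulant tensor with at most one zero on its diagonal. They also identify it from a reflectionally invariant tensor whose contraction to a matrix has distinct eigenvalues, which is again a condition of type A9. The latter prove identifiability for sufficiently general pairwise mean independent sources, and estimate $A$ by gradient descent on the orthogonal group.

In this paper both independence and A9 are removed from the two-matrix theorem. Independence is replaced by mean independence. A9 is replaced by the absence of spherical blocks, which is necessary for identifiability whenever the potential determines the distribution. The price is a search over one scalar.

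Several ingredients are borrowed. Detecting invariant hypersurfaces of a vector field by a determinant is the idea of the extactic polynomial (Pereira, 2001). Our stable subspaces are analogues of the self-consistent subspaces of Tarpey and Flury (1996). The parallel frames in the proof are modelled on isoparametric geometry (Palais and Terng, 1988). The new point is Theorem 1, which determines when the determinant vanishes identically.

Section 2 fixes notation and Section 3 states the source models. Section 4 introduces potentials. Section 5 contains the method and the theorems, Section 6 an example, and Section 7 the conclusions. Proofs are in the Appendix.

## 2. Preliminaries

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $d\ge2$. Subspaces are $\mathbb F$-linear unless called real, and unitary means orthogonal when $\mathbb F=\mathbb R$. Gradients and Hessians refer to the real inner product $\operatorname{Re}x^Hy$, and analytic means real-analytic. The orthogonal projector onto $M$ is $P_M$. We write $x_J$ for the subvector indexed by $J$, and $s_{-k}$ for $s$ without its $k$th entry.

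A *scatter matrix* is a positive definite hermitian functional with $C(Az)=AC(z)A^H$ for all invertible $A$. A *spatial scatter matrix* satisfies this for unitary $A$. The *IC-property* means that the matrix is diagonal at independent components.

## 3. Complex-valued source models

We assume that $s$ is not concentrated on a proper subspace, and consider three classes of sources.

- **Mean independent:** $\mathrm E[s_k\mid s_{-k}]=0$ for every $k$.
- **Sign-symmetric:** changing the sign of any one $s_k$ preserves the law of $s$.
- **Independent:** the $s_k$ are independent and non-constant.

The first class contains the integrable members of the second and the centred members of the third. It also contains integrable $s_k=\sigma_k\varepsilon_k$, where the $\varepsilon_k$ are centred, independent, possibly skewed, and independent of the arbitrarily dependent scales $\sigma_k$. Such a law need not have any symmetry.

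A model is *identifiable* in a class if all representations of $z$ with sources in that class have the same $A$, up to the order and scaling of its columns. A *separating matrix* equals $A^{-1}$ up to the order and scaling of its rows.

## 4. Scatter matrices and potentials

### 4.1. Whitening

Let $C_1$ be a scatter matrix with $C_1(s)$ diagonal. Choose $B$ with $B^HB=C_1(z)^{-1}$. As in Theorem 1 of Ollila et al. (2008), equivariance shows that

$$v=Bz=U\tilde s,\qquad \tilde s=C_1(s)^{-1/2}s,\qquad U=(u_1\cdots u_d)=BAC_1(s)^{1/2},$$

with $U$ unitary. It remains to find the *source directions* $\mathbb Fu_k$.

For square-integrable mean independent sources, $C_1$ can be the covariance matrix. Without moments we use the $t$-functional. Let $Q$ be a law on $\mathbb R^p$ with $Q(V)<1-(p-\dim V)/(\nu+p)$ for every proper subspace $V$. Then

$$\Sigma=\int\frac{(\nu+p)\,xx^\top}{\nu+x^\top\Sigma^{-1}x}\,dQ(x)$$

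has a unique positive definite solution (Dudley et al., 2009, Theorem 6(a) of the long version).

If $Q$ is not concentrated on a hyperplane, compactness bounds the masses of hyperplanes away from one. Some positive integer $\nu$ is therefore admissible, and taking the smallest preserves equivariance. For complex $z$, apply this in $\mathbb R^{2d}$ to $\epsilon z$, with $\epsilon$ independent of $z$ and uniform on $\{\pm1,\pm\mathrm i\}$. By uniqueness the solution commutes with multiplication by $\mathrm i$, so it is a hermitian scatter matrix. Equivariance makes it diagonal at sign-symmetric sources.

### 4.2. Potentials

**Definition 1.** Let $f:\mathbb F^d\to\mathbb R$ be analytic. A subspace $M$ is *stable* if $\nabla f(M)\subset M$. We call $f$ a *potential* for $U$ if every hyperplane $u_k^\perp$ is stable.

This condition takes the place of the IC-property.

**Table 1.** Potentials computed from the whitened mixture

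| | Sources | Requirement | $C_1$ | $f(t)$ |
|---|---|---|---|---|
| P1 | independent | $C_1(s),C_2(\tilde s)$ exist and are diagonal | as given | $\frac12t^HC_2(v)t$ |
| P2 | mean independent | $\mathrm E\Vert s\Vert^r<\infty$, integer $r\ge2$ | covariance | $\sum_{j=2}^r\mathrm E(\operatorname{Re}t^Hv)^j$ |
| P3 | mean independent | $\mathrm Ee^{\delta\Vert s\Vert}<\infty$ for some $\delta>0$ | covariance | $\mathrm E(\cos+\sin)(\operatorname{Re}t^Hv)$ |
| P4 | sign-symmetric | none | $t$-functional | $\mathrm E\exp(2\operatorname{Re}t^Hv-\Vert v\Vert^2)$ |

**Lemma 1.** *Each function in Table 1 is a potential for $U$. The functions P3 and P4 determine the law of $v$.*

**Definition 2.** Write $f$ in the coordinates $x=U^Ht$. A set $J$ is a *spherical block* of $f$ in either of two cases:

1. $|J|\ge2$, and $f$ is invariant under all unitary maps of $x_J$.
2. $\mathbb F=\mathbb C$, $|J|\ge3$, and, after a fixed phase shift of the coordinates, $f$ is invariant under all real orthogonal maps of $x_J$.

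For P1, a source lies in a spherical block exactly when its eigenvalue is multiple. For P3 and P4, the law of $\tilde s$ itself is invariant under the rotations of a spherical block. No method can then identify the sources in that block.

## 5. Separation based on a scatter matrix and a potential

### 5.1. The Gram matrix

Given coefficients $c=(c_{jl})$ in $\mathbb F$, define

$$g_1(t)=t,\qquad g_{j+1}(t)=\nabla f\Big(\sum_{l\le j}c_{jl}\,g_l(t)\Big),\qquad K(t)=\sum_{j=1}^dg_j(t)g_j(t)^H .$$

For P2–P4, each step computes one weighted mean of the whitened data.

Let $M(t)$ be the smallest stable subspace containing $t$, and put $m=\max_t\dim M(t)$. A subspace $M(t)$ of dimension $m$ is called a *leaf*, and $t$ a *generator* of it.

**Lemma 2.** *All $g_j(t)$ lie in $M(t)$. For fixed $t$ and almost every $c$, the first $\dim M(t)$ of them form a basis of $M(t)$. Hence $m=\max_t\operatorname{rank}K(t)$ for almost every $c$.*

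On $u_k^\perp$ the matrix $K(t)$ annihilates $u_k$. This is informative only if $K$ does not already degenerate everywhere. The next theorem identifies the only cause of such degeneracy.

**Theorem 1.** *Let $f$ be a potential for $U$. If $k$ belongs to no spherical block, then $u_k$ lies in every leaf. Moreover, $m=d$ if and only if $f$ has no spherical block.*

### 5.2. The method

**Algorithm.**

(a) Whiten the data and form $f$.

(b) Draw $c$ and $a,b\in\mathbb F^d$ from a joint density. Put $t(\zeta)=a+\zeta b$ for $\zeta\in\mathbb F$. Let $\Delta(t)$ be the sum of the principal $m\times m$ minors of $K(t)$, so that $\Delta=\det K$ when $m=d$.

(c) At each zero $\zeta_0$ of $\Delta(t(\zeta))$, record as a *candidate* the limit, as $h\downarrow0$, of the line spanned by $\nabla\Delta(t(\zeta_0+h))$, if this limit is defined.

(d) Retain the unit candidates $u$ that satisfy the condition of the source class:

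- $\mathrm E[u^Hv\mid P_{u^\perp}v]=0$, for mean independent sources;
- $(I-2uu^H)v$ has the law of $v$, for sign-symmetric sources;
- $u^Hv$ is independent of $P_{u^\perp}v$, for independent sources.

Choose $d$ orthonormal retained vectors as the columns of $\hat U$, and set $W=\hat U^HB$.

**Theorem 2.** *Let $f$ be a potential for $U$. Almost surely, the line $t(\zeta)$ meets each $u_k^\perp$ in a single point $t(\zeta_k)$, and the following hold.*

*(i) If $k$ belongs to no spherical block, then $\Delta(t(\zeta_k))=0$, and the candidate at $\zeta_k$ is $\mathbb Fu_k$.*

*(ii) If the restriction of $f$ to $u_k^\perp$ has no spherical block, then the null space of $K(t(\zeta_k))$ is exactly $\mathbb Fu_k$.*

**Remark 1.** For P1 the range of $K(t)$ is a Krylov space of $C_2(v)$, and $m=d$ is equivalent to A9. Theorem 2 then recovers exactly the eigenvectors used in Corollaries 1 and 2 of Ollila et al. (2008). With P3 or P4 it recovers every source direction that the distribution identifies.

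**Corollary 1.** *Almost surely, the algorithm returns a separating matrix in each of the following cases.*

*(i) The sources are mean independent with an exponential moment, the model is identifiable in that class, and P3 is used.*

*(ii) The sources are sign-symmetric, the model is identifiable in that class, and P4 is used.*

*(iii) The sources are independent, no two of them are Gaussian with the same circularity coefficient, and P4 is applied to the difference of two independent copies of $z$.*

The circularity coefficient is $|\mathrm E(s_k-\mathrm Es_k)^2|/\operatorname{var}(s_k)$. The condition in (iii) is necessary and sufficient for identifiability of the square complex ICA model (Eriksson and Koivunen, 2006). Thus (iii) includes every model that DOGMA separates completely.

### 5.3. A polynomial-time formulation for real sources

For real polynomial potentials, such as P2, the search can be carried out exactly.

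**Theorem 3.** *Fix $r$. Let $f$ be a polynomial on $\mathbb R^d$ of degree at most $r$ with rational coefficients. Suppose that $f$ is a potential for an unknown orthogonal $U$ and has no spherical block.*

*Then $\nabla^2f(t)$ has distinct eigenvalues for almost every $t$, and $f$ has $O_r(d^2)$ stable hyperplanes. A randomized algorithm lists them all, with normals given as exact algebraic vectors, with probability at least $2/3$. Its running time is polynomial in $d$ and the bit length of $f$.*

The list contains all source directions. If it has only $d$ members, it determines $U$. For longer lists we make no claim about the cost of step (d).

## 6. An example

Let $y>0$ solve $y^2=9y+1$. Obtain a real vector $s$ from $(1,\sqrt2,\sqrt y)$ by a uniformly random cyclic shift and independent fair signs.

Sign changes and cyclic shifts act irreducibly on $\mathbb R^3$, so every spatial scatter matrix of $s$ is a multiple of $I$. For the same reason, the eigenvalue condition in Theorem 5.10 of Mesters and Zwiernik (2024) fails at every order. The choice of $y$ gives $\mathrm Es_1^4=3\mathrm Es_1^2s_2^2$. Hence all moments up to order five are rotation invariant, and fourth-order methods such as JADE have no information.

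Nevertheless, the model is identifiable among sign-symmetric sources. Its symmetry group is a finite subgroup of $O(3)$ containing the pyritohedral group. The only larger such groups are the full octahedral and icosahedral groups. The first contains coordinate transpositions, which do not preserve the support, and the second has no orbit of 24 points. The three sign changes are therefore the only reflections that preserve the law, and Corollary 1(ii) applies.

## 7. Conclusions and plans for future work

The two-matrix theorem is the quadratic case of a separation theorem for analytic potentials. For potentials that determine the law, the only sources missed are unidentifiable ones.

Three questions remain open here. We have not bounded the sampling error or the numerical resolution of the search, whose zeros are isolated in the real case but may form curves in the complex case. Theorem 3 is proved only for real data. Finally, our proofs do not cover the weaker pairwise mean independence of Ribot et al. (2025).

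## Appendix. Proofs

We use source coordinates, so that $u_k=e_k$, and write $N_k=e_k^\perp$. Intersections and limits of stable subspaces are stable. So is the fixed space of any unitary map that preserves $f$.

**Proof of Lemma 1.** For P1, $C_2(\tilde s)$ is diagonal. For P2 and P3, the $k$th entry of $\nabla f(t)$ has the form $\mathrm E[\tilde s_k\,w(\operatorname{Re}t^H\tilde s)]$. When $t_k=0$ the weight depends only on $s_{-k}$, so this entry vanishes. The function P4 is invariant under each sign change.

The exponential moment makes the characteristic function analytic, and its real and imaginary parts are the even and odd parts of P3. The function P4 is the everywhere finite Laplace transform of the law multiplied by $e^{-\|v\|^2}$. Both are therefore analytic and determine the law. □

**Proof of Lemma 2.** The first claim follows by induction. If $\operatorname{span}(g_1,\dots,g_j)\ne M(t)$, this span is not stable, so some choice of the $c_{jl}$ puts $g_{j+1}$ outside it. The relevant Gram determinant is thus a nonzero analytic function of $c$. □

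**Proof of Theorem 1.** If $f$ has a spherical block, every point is fixed by a reflection that preserves $f$. Hence $m<d$.

Call an index $k$ *full* if $e_k$ lies in every leaf. It remains to show that each non-full index belongs to a spherical block.

*Step 1: leaves and frames.* Let $M$ be a leaf with generator $x_0$. Choose $c$ so that $g_1,\dots,g_m$ are independent at $x_0$. For small $\beta\in M^\perp$, the vectors $g_j(x_0+\beta)$, $j\le m$, span $M(x_0+\beta)$. This subspace is the graph of a linear map $D(\beta):M\to M^\perp$, analytic in $\beta$, with $D(\beta)x_0=\beta$. Conversely, a stable graph of a small map $D$ contains $x_0+Dx_0$, and so equals $M(x_0+Dx_0)$.

The leaves therefore form an analytic manifold $\mathcal L$ of real dimension $(d-m)\dim_{\mathbb R}\mathbb F$. Its tangent vectors at $M$ are linear maps $D:M\to M^\perp$, and $D\mapsto Dx_0$ is a real-linear bijection onto $M^\perp$. Differentiating the stability condition gives

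$$P_{M^\perp}\nabla^2f(x)\,Dx=D\nabla f(x),\qquad x\in M. \tag{A.1}$$

Let $M_h$ be a smooth path of stable $m$-dimensional subspaces. Transport an isometry $\mathbb F^m\to M_0$ by solving $\dot Y=\dot P_{M_h}Y$. Then $Y$ remains an isometry onto $M_h$, and $\dot Y$ takes values in $M_h^\perp$. By stability, $f_0=f\circ Y$ does not depend on $h$, and $\nabla f(Yy)=Y\nabla f_0(y)$. Consequently, if one $M_h$ is a leaf, then all are.

Along the segment from $x_0$ to any point $x$, the product $g_1\wedge\dots\wedge g_m$ is analytic and not identically zero. Dividing out its zeros gives an analytic path of stable subspaces that contain the moving point. Thus the leaves cover $\mathbb F^d$, and $\mathcal L$ is connected. By analyticity, the leaves containing $e_k$ are nowhere dense in $\mathcal L$ when $k$ is not full.

Fix $f_0$. Let $G$ be its unitary symmetry group, with Lie algebra $\mathfrak g$. The isometries $Y$ onto leaves with $f\circ Y=f_0$ form an analytic principal $G$-bundle over $\mathcal L$. Local sections are obtained by transport along rays in the chart $\beta$. Let $\mathcal Y$ be a connected component of this bundle. Differentiating $f(Yy)=f_0(y)$ gives

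$$Y^HdY\in\mathfrak g. \tag{A.2}$$

Since the leaves cover $\mathbb F^d$, all rows $Y_k$ are nonzero on a dense open subset of $\mathcal Y$.

*Step 2: the possible rows.* The kernel of $Y_k$ corresponds to $M\cap N_k$, so it is stable for $f_0$. Form $g_1,\dots,g_m$ from $f_0$, choosing $c$ so that they are independent somewhere. Let $\chi$ be the lowest nonzero homogeneous Taylor term of $|\det(g_1\cdots g_m)|^2$ at zero. It is a $G$-invariant real polynomial that vanishes on every stable hyperplane.

Let $\mathcal S$ be the projective set of nonzero row vectors $\rho$ such that $\chi$ vanishes on $\ker\rho$. It is real algebraic and $G$-invariant, and it contains $[Y_k]$ whenever $Y_k\ne0$. If $\mathbb F=\mathbb R$, it is finite.

If $\mathbb F=\mathbb C$, its real dimension is at most one. Otherwise it contains an immersed surface $[\rho(\theta_1,\theta_2)]$, whose two derivatives are real-linearly independent functionals on $\ker\rho$. Their values are real-linearly independent at some $y\in\ker\rho$, because a real-valued ratio of complex-linear functionals is constant. By the implicit function theorem the kernels then cover a neighbourhood of $y$. This forces $\chi=0$, a contradiction.

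*Step 3: the real case.* On a connected local section with nonzero rows, $Y_k=\alpha_k\rho_k$ with fixed $\rho_k$. The vector $(\alpha_k^2)_k$ traces a $(d-m)$-dimensional manifold inside the affine space

$$\sum_k\alpha_k^2\,\rho_k^\top\rho_k=I.$$

Hence the matrices $\rho_k^\top\rho_k$ span at most $m$ dimensions.

Choose $m$ of the $\rho_k$ that form a basis. Their rank-one matrices are independent, so they span all the others. In the dual basis every $\rho_k^\top\rho_k$ is then diagonal, and every $\rho_k$ is parallel to a basis vector. The displayed identity makes these $m$ directions orthogonal.

Group the rows by direction into sets $J$. Each leaf of the section is a direct sum of one line in each $\mathbb R^J$, and a non-full index has $|J|\ge2$. The real case is finished in Step 7. In Steps 4–6, $\mathbb F=\mathbb C$.

*Step 4: if $k$ is not full, some leaf lies in $N_k$.* Suppose not. The pairs $(M,x)$ with $x\in M\cap N_k$ then form a manifold of real dimension $2(d-1)$, which $(M,x)\mapsto x$ maps onto $N_k$. By Sard's theorem this map is a local diffeomorphism somewhere. Hence it is one at some pair with $e_k\notin M$.

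Take the section transported from $M$, and write $x=Yy$. Then $Y_ky=0$, and $e_k^HDx=(dY_k)y$ for a tangent vector $D$. By Step 2 the map to $[Y_k]$ has rank at most one, so these values lie on a real line. But $e_k^H$ maps $M^\perp$ onto $\mathbb C$. Thus $D\mapsto Dx$ is not onto $M^\perp$, and by counting dimensions some $D\ne0$ has $Dx=0$.

The pair $(D,0)$ is tangent to our manifold and lies in the kernel of the differential. This is a contradiction.

*Step 5: poles.* Fix a non-full $k$ and a frame $Y\in\mathcal Y$ with $Y_k=0$. Let $L$ be the real space of derivatives $dY_k$ at this frame. At points of $N_k$ the Hessian preserves $N_k$. The $k$th entry of (A.1) therefore reads

$$\Lambda(y)[\rho y]=\rho\nabla f_0(y),\qquad \rho\in L, \tag{A.3}$$

where $\Lambda(y)$ is a symmetric real-linear map of $\mathbb C$.

By (A.3), each $\rho\in L$ has a stable kernel. Evaluation at a generator is thus injective on $L$, and by Step 1 it is onto $\mathbb C$. Hence $\dim_{\mathbb R}L=2$. Choose a basis $\rho,\rho'$ that is orthonormal for the real inner product. The symmetry of $\Lambda(y)$ gives $\operatorname{Re}\,(\Omega y)^H\nabla f_0(y)=0$, where

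$$\Omega=\rho^H\rho'-\rho'^H\rho .$$

Thus $\Omega\in\mathfrak g$. Let $\Gamma_k\subset\mathcal S$ be the image of $L\setminus\{0\}$. There are two cases.

- If $L=\mathbb C\rho$, then $\Gamma_k$ is a point and $\Omega=\pm2\mathrm i\rho^H\rho$. We call $[\rho]$ the *pole* of $k$.
- Otherwise $\rho\rho'^H=\mathrm i\kappa$ with $|\kappa|<1$. The rows $\rho\mp\mathrm i\rho'$ are eigenvectors of $\Omega$ with the distinct nonzero eigenvalues $\mathrm i(\pm1-\kappa)$. We call them the *poles* of $k$ and normalize them to $\pi_\pm$. Then
$$\Gamma_k=\{[p\pi_++q\pi_-]:|p|=\sigma_k|q|\}$$
for some $\sigma_k>0$. This circle is an orbit of $e^{h\Omega}$.

The set $\mathcal S$ has finitely many components and is a one-dimensional manifold near all but finitely many of its points. Any circle in $\mathcal S$ that is an orbit of a one-parameter subgroup of $G$ is therefore a component. This applies to $\Gamma_k$ in the second case. In the first case, all other points near $[\rho]$ have circular orbits at constant distance from $[\rho]$. Only finitely many of these can lie in $\mathcal S$, so $\Gamma_k$ is again a component.

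Along a curve with $Y_k=h\rho+O(h^2)$ we thus have $[Y_k]\in\Gamma_k$ for small $h\neq0$. The same holds on an open subset of $\mathcal Y$. The cone over $\Gamma_k$ is real algebraic, so $Y_k$ lies in it throughout $\mathcal Y$.

The identity component of $G$ preserves each $\Gamma_k$, and hence fixes its poles. So every pole is an eigenline of every element of $\mathfrak g$. Each pole is also a simple eigenline of its own skew-hermitian $\Omega$. It follows that distinct poles, over all non-full indices, are orthogonal.

If $l$ is full, then $YY_l^H=e_l$, so $Y_l$ is a unit row orthogonal to all other rows. Differentiating $Y_kY_l^H=0$ at the frame chosen above shows that $Y_l\pi^H=0$ there, for each pole $\pi$ of $k$. Moreover, $dY_l=Y_lY^HdY$. By (A.2), $Y_l\pi^H$ satisfies a homogeneous scalar linear differential equation along every path in $\mathcal Y$. It therefore vanishes everywhere.

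*Step 6: counting dimensions.* Suppose there are $d'$ non-full indices and $m'$ poles. By Step 5, $d'-m'=d-m$. In the orthonormal basis of poles, the non-full rows form a $d'\times m'$ matrix $Z$ with orthonormal columns. The leaf is the sum of the range of $Z$ and the full coordinate axes.

Group these rows into *classes* having the same set of poles. Regard the poles as vertices of a graph, and the two-pole classes as its edges. If there are $e$ edges and $e_0$ components, then $e\ge m'-e_0$.

For an edge class $J$, let $p,q\in\mathbb C^J$ be its parts of the two columns. These columns overlap only in $J$, and (A.2) has zero entries between distinct poles. Hence

$$|p_k|=\sigma_k|q_k|,\qquad p^Hq=0,\qquad p^Hdq=0. \tag{A.4}$$

Take a small local section with nonzero rows. Multiply the columns of $Z$ by complex numbers near one, whose moduli agree within each component of the graph. The resulting matrices form a connected manifold $\mathcal Z$ with

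$$\dim\mathcal Z=2(d'-m')+m'+e_0=2d'-m'+e_0 .$$

On $\mathcal Z$ the relations (A.4) still hold, and adjacent columns have equal norms.

Number the rows of an edge class $1,\dots,n$. Write locally

$$q_k=e^{\mathrm i\phi_k}w_k,\qquad p_k=\sigma_ke^{\mathrm i\phi_k}\bar w_k,\qquad \gamma_k=\sigma_kw_k^2 .$$

The pairs $(\gamma_k,\phi_k)$ are local coordinates for these rows. We have $\bar p_kq_k=\gamma_k$ and $\bar p_k\,dq_k=\frac12d\gamma_k+\mathrm i\gamma_k\,d\phi_k$. So (A.4) gives $\sum\gamma_k=0$ and $\sum\gamma_k\,d\phi_k=0$. With $\psi_k=\phi_k-\phi_n$, exterior differentiation yields

$$\sum_{k<n}d\gamma_k\wedge d\psi_k=0 .$$

Let $\ell$ be the rank of $d\psi$ at a point of $\mathcal Z$. On $\ker d\psi$, the last identity imposes $\ell$ independent complex equations on $(d\gamma_k)_{k<n}$. The rows of this class therefore contribute at most

$$\ell+2(n-1-\ell)+1=2n-1-\ell$$

real dimensions. A one-pole class with $n$ rows contributes at most $2n$. Summing over the classes gives

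$$2d'-m'+e_0\le 2d'-e-\sum\ell\le 2d'-m'+e_0-\sum\ell .$$

Equality must hold, so all $\psi_k$ are constant. The remaining variables are local coordinates on $\mathcal Z$. These are $(\gamma_k)_{k<n}$ and $\phi_n$ for each edge, and the entries of each one-pole class.

In particular, any one class can be rescaled by a positive factor near one without leaving $\mathcal Z$. If a second class met an endpoint of an edge, it would miss the other endpoint. Rescaling it would then destroy the equality of the two column norms. Thus no two classes share a pole, and each leaf splits as a direct sum over the classes and the full axes.

A one-pole class $J$ contributes a line in $\mathbb C^J$. Here $|J|\ge2$, because its indices are not full. An edge class contributes a plane, and for the same reason $|J|\ge3$. For an edge class, $\|p\|=\|q\|$ means that

$$\sum_k(\sigma_k-\sigma_k^{-1})|\gamma_k|=0$$

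on an open subset of $\{\sum\gamma_k=0\}$. Where the $\gamma_k$ span $\mathbb C$ over $\mathbb R$, their moduli can be varied independently. Such points are dense, since $|J|\ge3$. Hence every $\sigma_k=1$.

After the fixed phase shift that removes the $\psi_k$, the plane is $\operatorname{span}(w,\bar w)$. It is the complexification of a real plane.

*Step 7: invariance.* Let $J$ be the set from Step 3 or Step 6 that contains a given non-full index. For $x$ in some open set, $M(x)$ is one of the leaves just described. Its summand in $\mathbb F^J$ contains both $x_J$ and $\nabla_Jf(x)$.

If this summand is a line, then $\nabla_Jf=\lambda(x)x_J$. On the orthogonal complement of $x_J$ in $\mathbb F^J$, the Hessian compresses to multiplication by $\lambda$. By symmetry $\lambda$ is real. Thus $\nabla_Jf$ is orthogonal, in the real inner product, to $\Omega x_J$ for every skew-hermitian $\Omega$. By analyticity this holds everywhere, so $f$ depends on $x_J$ only through its norm.

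If the summand is a complexified real plane, put $X=(\operatorname{Re}x_J,\operatorname{Im}x_J)$, and shrink the open set so that $X$ has rank two. As a real $|J|\times2$ matrix, $\nabla_Jf=XS(x)$ for a real $2\times2$ matrix $S(x)$. Choose a real unit vector $\xi$ orthogonal to the columns of $X$. On directions $\xi\theta^\top$, $\theta\in\mathbb R^2$, the Hessian is represented by $S$. Hence $S$ is symmetric, and

$$\operatorname{tr}(S^\top X^\top\Omega X)=0$$

for every real skew-symmetric $\Omega$. By analyticity, $f$ is invariant under all real rotations of $x_J$. Since $|J|\ge3$, these have the same orbits as the full orthogonal group.

In both cases $J$ is a spherical block. □

**Proof of Theorem 2.** By Lemma 2, almost surely $\Delta\not\equiv0$. Almost surely $b_k\ne0$, and the crossing point is $t^*=a-(a_k/b_k)b$. The pair $(t^*,b_k)$ has a density on $N_k\times\mathbb F$, conditionally on $c$.

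(i) For $t\in N_k$ we have $M(t)\subset N_k$. By Theorem 1, $M(t)$ is not a leaf. Hence $\operatorname{rank}K(t)<m$ and $\Delta(t)=0$.

Expand $\Delta$ in the real and imaginary parts of $t_k$. Let $\Delta_j(t_{-k},t_k)$ be the first term that does not vanish identically. It is homogeneous in $t_k$ of degree $j\ge1$, with analytic coefficients. Almost surely $\Delta_j(t^*_{-k},b_k)\ne0$. By Euler's identity, its gradient $\omega\in\mathbb F$ in the last argument is then nonzero. Therefore

$$\nabla\Delta(t^*+hb)=h^{j-1}\omega e_k+O(h^j),$$

which gives the stated limit.

(ii) The restriction of $f$ to $N_k$ is a potential, and on $N_k$ it produces the same vectors $g_j$. By Theorem 1 and Lemma 2, these span $N_k$ for almost every $c$ and almost every point of $N_k$. When $d=2$ this is immediate from $g_1(t)=t$. □

**Proof of Corollary 1.** In (iii), the differences of the sources are independent and sign-symmetric. By Cramér's decomposition theorem, a difference is Gaussian only if the source is, and then the two have the same circularity coefficient. The model for the differences is therefore identifiable, by the criterion quoted after the corollary.

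In all three cases the potential determines the law. A spherical block would thus give a different mixing matrix with the same source law, contrary to identifiability. By Theorem 2, all $u_k$ are candidates, and they pass step (d). Any orthonormal basis passing step (d) gives a representation in the same class. By identifiability it agrees with $U$ up to order and phases. □

**Proof of Theorem 3.** *Distinct eigenvalues.* We adapt the classical fact that multiple eigenspaces of a Codazzi tensor have umbilical leaves (Derdziński, 1981).

Suppose that the discriminant of $\nabla^2f$ vanishes identically. On some ball there is then an analytic eigenvalue $\lambda$ whose eigenspace $V(x)$ has constant dimension $p\ge2$. Differentiating the eigenvalue equation gives

$$\nabla^3f(n,n',w)=(n^\top n')\,\partial_w\lambda,\qquad n,n'\in V .$$

For $w\in V$, choose a unit $n\in V$ orthogonal to $w$. The symmetry of $\nabla^3f$ gives $\partial_w\lambda=0$.

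Put $\mu=\nabla f-\lambda x$ and $\tau=f-\frac12\lambda\|x\|^2-\mu^\top x$. Then

$$d\mu+x\,d\lambda=(\nabla^2f-\lambda I)\,dx,\qquad \tfrac12\|x\|^2d\lambda+x^\top d\mu+d\tau=0 .$$

The differential of $\Psi=(\lambda,\mu,\tau)$ thus has kernel $V$ and constant rank $d-p$. By the constant rank theorem, its range is the same at all points of the local fibre through any $x_0$.

Each vector $(\dot\lambda,\dot\mu,\dot\tau)$ in that range gives an equation $\frac12\dot\lambda\|x\|^2+\dot\mu^\top x+\dot\tau=0$ on the fibre. At $x_0$ the gradients of these equations span $V^\perp$. The fibre is therefore an open part of a $p$-dimensional sphere or affine subspace.

It follows that the fibre contains an arc $x(\theta)$ of a circle or line through $x_0$ on which two coordinates $x_k,x_l$ are non-constant. On this arc $\partial_kf-\lambda x_k=\mu_k$, with $\lambda$ and $\mu_k$ constant. The identity extends to complex $\theta$, where $x_k(\theta)$ has a zero. Since $x_k$ divides $\partial_kf$, we get $\mu_k=0$. Likewise $\mu_l=0$.

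Hence $x_l\partial_kf-x_k\partial_lf$ vanishes at $x_0$. The product of these polynomials over all pairs vanishes on the ball, so one of them is identically zero. That pair is a spherical block, a contradiction.

*A polynomial that vanishes on the stable hyperplanes.* The remaining constructions use the input coordinates. Let $\varepsilon(n,x)$ be $(n^\top x)^2$ plus the sum of the squared coefficients of the polynomial

$$y\mapsto n^\top\nabla f\big(\|n\|^2y-(n^\top y)n\big).$$

For real $n\ne0$, it vanishes exactly when $n^\perp$ is stable and contains $x$.

Let $\Phi(\lambda,x)$ be the sum of $\varepsilon(n,x)$ over the columns $n$ of $\operatorname{adj}(\lambda I-\nabla^2f(x))$. Substitute the Hessian for $\lambda$, and put

$$R(x)=\det\Phi(\nabla^2f(x),x)=\prod_j\Phi(\lambda_j(x),x),$$

where the $\lambda_j(x)$ are the eigenvalues of the Hessian. This polynomial has degree $O_r(d^2)$.

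If $x$ lies in a stable hyperplane $u^\perp$, then $u$ is an eigenvector of the Hessian. The corresponding adjugate has all its columns in $\mathbb Ru$, so $R(x)=0$. Conversely, if the eigenvalues at $x$ are distinct and $R(x)=0$, then $x$ lies in a stable hyperplane. By Theorem 1 and Lemma 2, such points form a null set. Thus $R\not\equiv0$, and there are at most $\deg R$ stable hyperplanes.

*The algorithm.* For each stable hyperplane write $R=(u^\top x)^jR_u$, with $R_u$ not divisible by $u^\top x$. Draw $a,b$ with integer entries from a sufficiently large polynomial range. By the Schwartz–Zippel lemma, with probability at least $2/3$, every stable hyperplane has $u^\top b\ne0$ and $R_u\ne0$ at its crossing with $a+\zeta b$. At that crossing, the rational function $(\nabla R/R)(a+\zeta b)$ has residue $ju/(u^\top b)$.

Restrict $R$ to the planes $a+\zeta b+\eta e_l$. This requires only determinants and arithmetic of polynomials with polynomial degree and bit length, in three variables $\lambda,\zeta,\eta$. For fixed $r$ there are polynomially many coefficients in $y$. So $R$ and $\nabla R$ along the line are computable in polynomial time.

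Factor $R(a+\zeta b)$ over $\mathbb Q$, which takes polynomial time (Lenstra et al., 1982). For each irreducible factor, compute the residue in the corresponding number field and test its stability exactly. Output the nonzero stable residues at the real roots. □
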